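\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\title{Trust-Region Variance Reduction at the Geometric Mean of the Curvatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

We present TR-NVR, a trust-region algorithm with nested variance reduction, for minimizing an average $f$ of $N$ smooth nonconvex functions. Our starting point is the Global Convergence theorem of Zheng \cite[Theorem 5.5]{zheng}. It bounds the expected sum of squared gradient norms of the method TR-SVR by $\delta_f/\Lambda_{\min}$, where $\delta_f=f(x_0)-\inf f$, but it does not estimate $\Lambda_{\min}$. Later work \cite{trsvr} showed that $O(N+N^{2/3}\eps^{-2})$ component gradients give $\E\|\nabla f\|^2\le\eps^2$, with a constant that grows with the Hessian approximations. If all we know is that the component gradients are $L_{\max}$-Lipschitz, the optimal count over all methods is $\Theta(N+\sqrt N L_{\max}\delta_f/\eps^2)$ \cite{spider,page,peng}.

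We replace $L_{\max}$ by a smaller quantity. Suppose the curvature of every component lies in $[-L_-,L_+]$. Every problem treated in \cite{zheng} has this property with $L_\pm\le L_{\max}$. We prove that TR-NVR needs
\begin{equation}\label{eq:rate}
O\Big(N+\big(\sqrt{NL_+L_-}+(L_++L_-)\log^2(2N)\big)\frac{\delta_f}{\eps^2}\Big)
\end{equation}
component gradients. This is never worse than the $\sqrt N L_{\max}$ rate, and the coefficient of $\sqrt N$ is now the \emph{geometric mean} of the two curvatures instead of their maximum. The count does not depend on the Hessian approximations, which may be indefinite, unbounded and correlated with the sample. Neither bounded iterates nor bounded variance is assumed.

We also prove a matching lower bound for all randomized algorithms. For every $N\ge1$, all $L_+,L_->0$ and all sufficiently small $\eps$, the optimal complexity is
\begin{equation}\label{eq:optimal}
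\Theta\Big(N+\mathcal R\,\frac{\delta_f}{\eps^2}\Big),\qquad
\mathcal R=\min\big\{NL_+,\ \sqrt{NL_+L_-}\big\},
\end{equation}
with universal constants. To our knowledge, the upper bound is new for $L_+<L_-<NL_+$. There the best earlier coefficient was $\min\{NL_+,\sqrt NL_-\}$, which is larger by a factor of up to $N^{1/4}$. The lower bound exceeds the earlier ones by a factor $N^{1/4}$ at both $L_+/L_-=N^{1/2}$ and $L_+/L_-=N^{-1/2}$. It closes the gap that Zhou and Gu \cite{zhougu} left for weakly convex components.

TR-NVR itself attains \eqref{eq:optimal} when the ratio of the larger curvature to the smaller is $O(N/\log^4(2N))$, and also when $L_-\ge NL_+$. In the remaining ranges we obtain the matching upper bound from methods without a quadratic model. When $L_+=L_-$, \eqref{eq:optimal} is the known rate.

\section{Literature Review}

Variance reduction by a reference gradient is the idea behind SVRG \cite{svrg}, whose nonconvex complexity is $O(N+N^{2/3}\eps^{-2})$ \cite{reddi}. The recursive estimator of SARAH \cite{sarah} led to SPIDER \cite{spider} and PAGE \cite{page}, which replace $N^{2/3}$ by $\sqrt N$. Zhou, Xu and Gu \cite{snvrg} reached the same rate, up to logarithms, by nesting reference points. Our estimator is a nested estimator whose loops all have length two. Binary-tree schedules of this kind also appear in private optimization \cite{asi}. What we add is an analysis that charges the variance to the progress of the objective, for either sign of the curvature and for arbitrary trust-region steps.

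Trust-region methods are treated in depth in \cite{cgt}, and convergence with unbounded model Hessians goes back to Powell \cite{powell} and Toint \cite{toint}. Curtis and Shi \cite{curtis} analyzed a stochastic variant that sets the radius from the gradient estimate and uses no function values. Zheng \cite{zheng} and Fang, Zheng and Lavaei \cite{trsvr} combined such a radius with SVRG. We keep their subproblem and their decrease condition.

Separate upper and lower curvature constants, and their product, appear in the SVRG analyses of Allen-Zhu and Yuan \cite{azy} and Allen-Zhu \cite{natasha}. For $L_-\le L_+$, Lan and Yang \cite{lanyang} obtained the coefficient $NL_-+\sqrt{NL_+L_-}$ up to logarithms. In the same range, Condat and Richt\'arik \cite{condat} showed that PAGE speeds up as $L_-/L_+$ decreases. We credit the coefficient $L_++\sqrt{NL_+L_-}$ for gradient steps in that range to them.

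On the side of lower bounds, Zhou and Gu \cite{zhougu} proved the coefficient $\min\{\sqrt{NL_+L_-},L_+\}$ for $L_-\le L_+$ and linear-span algorithms. Peng, Tang and Jia \cite{peng} settled the case $L_+=L_-$ for all randomized algorithms, which gives $\sqrt N\min\{L_+,L_-\}$ in general. Our construction borrows gated chains, random rotations and a radial map from \cite{carmon1}, convex links inside a nonconvex chain from \cite{carmon2,zhougu}, and flat regions that hide small coordinates from \cite{ws}. As in \cite{peng}, each stage is spread over all components. The new ingredient confines the large curvature of each component to a block of its own, where a quadratic term gives it a single sign.

\section{Algorithm}

\subsection{Problem Description}

We study
\[
\min_{x\in\R^d}f(x)=\avg_i f_i(x),\qquad \avg_i:=\frac1N\sum_{i=1}^N ,
\]
and seek a random point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\eps^2$. Norms are Euclidean for vectors and spectral for matrices. For a differentiable function $F$, write
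\[
D_F(y,x)=F(y)-F(x)-\nabla F(x)^T(y-x).
\]
We say that $F$ has \emph{curvature in} $[-L_-,L_+]$ if
\[
-\tfrac12L_-\|y-x\|^2\le D_F(y,x)\le\tfrac12L_+\|y-x\|^2\qquad\text{for all }x,y.
\]
For $C^2$ functions this means $-L_-I\preceq\nabla^2F\preceq L_+I$. Throughout, $L=L_++L_-$ and $\kappa=L_+/L_-$.

The two constants can be far apart. Consider a mixture loss $f_i=-\tau\log\sum_j e^{-\phi_{ij}/\tau}$, where the $\phi_{ij}$ are $C^2$ with gradients and Hessians of norm at most $1$. Its Hessian is a weighted mean of the $\nabla^2\phi_{ij}$ minus $1/\tau$ times a covariance of the $\nabla\phi_{ij}$. Hence we may take $L_+=1$ and $L_-=1+1/\tau$. For small $\tau$, \eqref{eq:rate} lowers the coefficient of $\sqrt N$ from order $1/\tau$ to order $1/\sqrt\tau$.

\subsection{Algorithm Description}

Each outer iteration of Algorithm~\ref{alg} forms one gradient estimate $\bar g_k$. The inner loop then spends a total radius of $\alpha\|\bar g_k\|$ on trust-region steps. As in \cite{zheng}, a step only has to satisfy the Cauchy decrease condition
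\begin{equation}\label{eq:cauchy}
\|\Delta x\|\le\Delta_{k,s},\qquad
\bar g_k^T\Delta x+\tfrac12\Delta x^TH_{k,s}\Delta x\le-\|\bar g_k\|\Delta_{k,s}+\tfrac12\|H_{k,s}\|\Delta_{k,s}^2 .
\end{equation}
The step $-\Delta_{k,s}\bar g_k/\|\bar g_k\|$ satisfies it, and so does every feasible step with a smaller model value.

\begin{algorithm}[ht]
\caption{TR-NVR}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0$, radius parameter $\alpha>0$, depth $J\ge0$, batch sizes $b_0,\dots,b_{J-1}$.
\For{$k=0,1,2,\dots$}
\If{$2^J$ divides $k$}
\State Set $\bar g_k=\nabla f(x_k)$.
\Else
\State Let the \emph{level} $j$ of $k$ be the largest integer with $2^j\mid k$, and let $k'=k-2^j$.
\State Draw a list $I_k$ of $b_j$ independent uniform indices, and set
\[
\bar g_k=\bar g_{k'}+\frac1{b_j}\sum_{i\in I_k}\big(\nabla f_i(x_k)-\nabla f_i(x_{k'})\big).
\]
\EndIf
\State Set $x_{k,0}=x_k$, $r=\alpha\|\bar g_k\|$ and $s=0$.
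\While{$r>0$}
\State Choose a symmetric $H_{k,s}$ and set $\Delta_{k,s}=\min\{r,\ \|\bar g_k\|/(2\|H_{k,s}\|)\}$, with $1/0=\infty$.
\State Find $\Delta x_{k,s}$ satisfying \eqref{eq:cauchy}, and set $x_{k,s+1}=x_{k,s}+\Delta x_{k,s}$.
\State Replace $r$ by $r-\Delta_{k,s}$ and $s$ by $s+1$.
\EndWhile
\State Set $x_{k+1}=x_{k,s}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $\|H_{k,0}\|\le1/(2\alpha)$, the inner loop is a single step of radius $\alpha\|\bar g_k\|$, which is the step analyzed in \cite{zheng,trsvr}. Larger matrices cause more subproblems but no further sampling. As in \cite{trsvr}, the cost of forming $H_{k,s}$ is not counted. The method stores $O(J+1)$ vectors.

\section{Assumptions}

\begin{assumption}\label{as:f}
The objective is bounded below, and each $f_i$ is continuously differentiable with curvature in $[-L_-,L_+]$, where $L_+,L_->0$.
\end{assumption}

\begin{assumption}\label{as:H}
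The matrices $H_{k,s}$ and the steps may depend on everything generated so far, including $I_k$. Each new batch is independent of the past. For each $k$, any infinite sequence of matrices offered to the inner loop satisfies $\sum_s(1+\|H_{k,s}\|)^{-1}=\infty$.
\end{assumption}

\section{Convergence Analysis}

We first reduce the inner loop to two inequalities and then bound the error of the estimator. Write
\[
g_k=\nabla f(x_k),\qquad e_k=\bar g_k-g_k,\qquad q_k=\|g_k\|^2+\|\bar g_k\|^2 .
\]

\subsection{Trust-Region Subproblem Properties}

\begin{lemma}[Aggregate Step]\label{lem:step}
The inner loop terminates, and
\[
\|x_{k+1}-x_k\|\le\alpha\|\bar g_k\|,\qquad \bar g_k^T(x_{k+1}-x_k)\le-\tfrac12\alpha\|\bar g_k\|^2 .
\]
If $\|H_{k,s}\|\le K_H$ for all $s$, the loop solves at most $1+2\alpha K_H$ subproblems.
\end{lemma}

\begin{proof}
We may assume $\bar g_k\ne0$. Every pass except the last lowers $r$ by $\|\bar g_k\|/(2\|H_{k,s}\|)$. This gives the count, and by Assumption~\ref{as:H} it gives termination. By \eqref{eq:cauchy} and the choice of radius,
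\[
\bar g_k^T\Delta x_{k,s}\le-\|\bar g_k\|\Delta_{k,s}+\|H_{k,s}\|\Delta_{k,s}^2\le-\tfrac12\|\bar g_k\|\Delta_{k,s}.
\]
The radii add up to $\alpha\|\bar g_k\|$, so summing over $s$ proves both inequalities.
\end{proof}

By induction, $x_k$ and $\bar g_k$ are bounded random variables for each fixed $k$. All expectations in this section are therefore finite.

\subsection{Variance Reduction Properties}

Define the variance of a sampled gradient difference by
\[
V(y,x)=\avg_i\|\nabla f_i(y)-\nabla f_i(x)-\nabla f(y)+\nabla f(x)\|^2 .
\]
We use a standard fact \cite[Theorem 2.1.5]{nesterov}: if $F$ has curvature in $[0,L]$, then
\begin{equation}\label{eq:coco}
\|\nabla F(y)-\nabla F(x)\|^2\le2L\,D_F(y,x)\qquad\text{for all }x,y.
\end{equation}

\begin{lemma}[Variance Bound]\label{lem:var}
For all $x,y$, we have $V(y,x)\le2L|D_f(y,x)|+2L_+L_-\|y-x\|^2$.
\end{lemma}

\begin{proof}
The functions $f_i+\frac12L_-\|\cdot\|^2$ have curvature in $[0,L]$, and so do the functions $\frac12L_+\|\cdot\|^2-f_i$. For either family the variance of the gradient difference equals $V(y,x)$, and a variance is at most a second moment. Averaging \eqref{eq:coco} over each family gives
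\[
V(y,x)\le2LD_f(y,x)+LL_-\|y-x\|^2,\qquad V(y,x)\le-2LD_f(y,x)+LL_+\|y-x\|^2 .
\]
Use the inequality with the smaller of $L_\pm$, and note that $L\min\{L_+,L_-\}\le2L_+L_-$.
\end{proof}

The next lemma is the central estimate. The length of the window multiplies only $L_+L_-$, and not $L^2$.

\begin{lemma}[Variance over a Window]\label{lem:window}
Let $k'=k-2^j\ge0$. On every sample path,
\[
V(x_k,x_{k'})\le c_j\sum_{t=k'}^{k-1}q_t,\qquad c_j=4L\alpha+2L^2\alpha^2+4L_+L_-\alpha^22^j .
\]
\end{lemma}

\begin{proof}
All sums run over $k'\le t<k$. Let $u$ minimize $\|g_t\|$ over this range, and put $\varrho=\alpha\sum\|\bar g_t\|$. Lemma~\ref{lem:step} gives $\|x_k-x_u\|+\|x_{k'}-x_u\|\le\varrho$, and
\[
|f(x_{t+1})-f(x_t)|\le\alpha\|g_t\|\|\bar g_t\|+\tfrac12L\alpha^2\|\bar g_t\|^2 .
\]
By the choice of $u$, we have $\|g_u\|\varrho\le\alpha\sum\|g_t\|\|\bar g_t\|$. Therefore
\begin{align*}
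|D_f(x_k,x_u)|+|D_f(x_{k'},x_u)|&\le\sum|f(x_{t+1})-f(x_t)|+\|g_u\|\varrho\\
&\le\sum\big(2\alpha\|g_t\|\|\bar g_t\|+\tfrac12L\alpha^2\|\bar g_t\|^2\big)
\le\big(\alpha+\tfrac12L\alpha^2\big)\sum q_t .
\end{align*}
Also $\|x_k-x_u\|^2+\|x_{k'}-x_u\|^2\le\varrho^2\le\alpha^22^j\sum q_t$. Finally, $V(x_k,x_{k'})\le2V(x_k,x_u)+2V(x_{k'},x_u)$. Applying Lemma~\ref{lem:var} to both terms proves the claim.
\end{proof}

\begin{lemma}[Accumulated Error]\label{lem:error}
Let $W=\sum_{j=0}^{J-1}2^jc_j/b_j$. For every $K\ge1$,
\[
\sum_{k<K}\E\|e_k\|^2\le W\sum_{k<K}\E q_k .
\]
\end{lemma}

\begin{proof}
For an index $m$ of level $j<J$, put $\zeta_m=e_m-e_{m-2^j}$. Given everything generated before $I_m$, it has mean zero and second moment $V(x_m,x_{m-2^j})/b_j$. In particular, distinct $\zeta_m$ are orthogonal in mean square.

The map $k\mapsto k'$ deletes the lowest nonzero binary digit of $k$, and $e_k=0$ when $2^J\mid k$. Thus $e_k$ is a sum of distinct terms $\zeta_m$, and a term of level $j$ occurs in $e_k$ exactly when $m\le k<m+2^j$. Hence
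\[
\sum_{k<K}\E\|e_k\|^2\le\sum_{j<J}\frac{2^j}{b_j}\sum_{\substack{0<m<K\\ m\text{ of level }j}}\E V(x_m,x_{m-2^j}).
\]
For fixed $j$, the windows $[m-2^j,m)$ are disjoint subsets of $[0,K)$. Lemma~\ref{lem:window} completes the proof.
\end{proof}

\subsection{One-Step Decrease Properties}

\begin{lemma}[One-Step Decrease]\label{lem:dec}
If $\alpha L_+\le1/4$, then $f(x_{k+1})-f(x_k)\le-\frac{\alpha}{12}\big(q_k-26\|e_k\|^2\big)$.
\end{lemma}

\begin{proof}
By the upper curvature bound, Lemma~\ref{lem:step}, and $\|e_k\|\|\bar g_k\|\le\frac18\|\bar g_k\|^2+2\|e_k\|^2$,
\[
f(x_{k+1})-f(x_k)\le-\frac\alpha2\|\bar g_k\|^2+\alpha\|e_k\|\|\bar g_k\|+\frac{L_+\alpha^2}2\|\bar g_k\|^2
\le-\frac\alpha4\|\bar g_k\|^2+2\alpha\|e_k\|^2 .
\]
It remains to substitute $3\|\bar g_k\|^2\ge q_k-2\|e_k\|^2$.
\end{proof}

\subsection{Expected Decrease Properties}

\begin{theorem}[Global Convergence]\label{thm:main}
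Suppose Assumptions~\ref{as:f} and \ref{as:H} hold, $\alpha L_+\le1/4$ and $W\le1/52$. Then for every $K\ge1$,
\[
\E\Big[\frac1K\sum_{k=0}^{K-1}\|\nabla f(x_k)\|^2\Big]\le\frac{24\,\delta_f}{\alpha K}.
\]
Moreover, $\nabla f(x_k)\to0$ almost surely.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:dec} over $k<K$, take expectations, and apply Lemma~\ref{lem:error}:
\[
\delta_f\ge\frac\alpha{12}(1-26W)\sum_{k<K}\E q_k\ge\frac\alpha{24}\sum_{k<K}\E\|g_k\|^2 .
\]
Letting $K\to\infty$ shows that $\sum_k\|g_k\|^2$ is finite almost surely.
\end{proof}

\begin{corollary}[Sample Complexity]\label{cor}
Let $K=\lceil24\delta_f/(\alpha\eps^2)\rceil$, and draw $\hat x$ uniformly from $x_0,\dots,x_{K-1}$. Each of the following choices gives $\E\|\nabla f(\hat x)\|^2\le\eps^2$.
\begin{enumerate}
\item[(a)] Put $\theta=\max\{\sqrt{L_+L_-}/L,\ N^{-1/2}\}$, and take
\[
\alpha=\frac1{4L},\qquad J=\Big\lfloor\log_2\frac{\sqrt N}{\theta}\Big\rfloor,\qquad
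b_j=\big\lceil120J\,2^j+64\,\theta^22^{(J+3j)/2}\big\rceil .
\]
The number of component gradients is bounded by \eqref{eq:rate}.
\item[(b)] Take $\alpha=1/(4L_+)$ and $J=0$. The number is $O(N+NL_+\delta_f/\eps^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (b) we have $W=0$, and each iteration costs $N$.

In (a) we have $0\le J\le\log_2N$ and $c_j\le\frac98+\frac14\theta^22^j$. Since $\sum_{j<J}2^{(j-J)/2}\le\frac52$,
\[
W\le\frac9{960}+\frac1{256}\cdot\frac52<\frac1{52}.
\]
At most $1+K/2^J$ iterations use a full gradient, and at most $K/2^j$ have level $j$. The total cost is therefore at most
\[
N+K\Big(\frac N{2^J}+2\sum_{j<J}\frac{b_j}{2^j}\Big)\le N+K\big(322\sqrt N\theta+240J^2+4\big).
\]
The last bracket is $O(N)$, which absorbs the rounding of $K$. Since $L\sqrt N\theta\le\sqrt{NL_+L_-}+L$, we obtain \eqref{eq:rate}.
\end{proof}

\section{Optimality Analysis}

A query $(i,x)$ returns the value and gradient of $f_i$ at $x$, and also its Hessian if it exists. An algorithm may choose its queries and its output by any measurable rule based on its random seed and the earlier answers. Let $Q(\eps)$ be the least worst-case expected number of queries that guarantees $\E\|\nabla f(\hat x)\|^2\le\eps^2$. The worst case is over all dimensions and all instances that satisfy Assumption~\ref{as:f} and $f(0)-\inf f\le\delta_f$. Our upper bounds use only gradients.

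\subsection{Hard Instance Properties}

Fix two nondecreasing $C^2$ functions $\varphi$ and $\Gamma$ on $\R$. The function $\varphi$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\varphi|\le2$. The function $\Gamma$ equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Put $\psi(s)=\int_{-\infty}^s\Gamma$, which is convex and nonnegative. The constants $C,C_0,C_1$ below depend only on $\varphi$ and $\Gamma$.

The parameters are integers $T\ge1$ and $\ell\ge0$, a number $B\in[1,\sqrt N]$, and a sign $\sigma\in\{\pm1\}$. A radius $R$ and then a dimension $n$ will be taken large. In this subsection and the next, $x=(x_1,\dots,x_N)\in(\R^n)^N$ is split into blocks.

For each block $i$, take orthonormal vectors $u_{itk}\in\R^n$, where $1\le t\le T$ and $0\le k\le\ell$. Let $\omega_0=\omega_\ell=1$, and $\omega_k=1/\ell$ for $0<k<\ell$. Thus $\sum_k\omega_k\le3$. Define
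\[
\rho(w)=\frac{w}{\sqrt{1+\|w\|^2/R^2}},\qquad y_{itk}=\omega_k^{-1/2}\,u_{itk}^T\rho(\sqrt Nx_i).
\]
Direct differentiation gives $\|D\rho\|\le1$ and $\|D^2\rho(w)[v,v]\|\le6\|v\|^2/R$. As functions of $y$, set
\begin{gather*}
\mu_t=\avg_j\varphi(y_{jt\ell}),\qquad G_t=\Gamma(2\mu_t),\qquad G_0=1,\\
E_i=\sum_{t=1}^T\sum_{k=1}^{\ell}\frac1\ell\,\psi\big(\ell(y_{i,t,k-1}-y_{itk})\big),\qquad
h_i=E_i-\sum_{t=1}^TG_{t-1}\,B\varphi(y_{it0}/B),\\
\Phi=\avg_j\Big[E_j+\sum_{t=1}^T\Big(\psi(-y_{jt0})-G_{t-1}\big(2+\varphi(y_{jt0})\big)\Big)\Big],\qquad
\Phi_i=\Phi+h_i-\avg_jh_j .
\end{gather*}
When $\ell=0$, we have $E_i=0$. Expanding the last definition gives
\begin{equation}\label{eq:Phi}
\Phi_i=h_i-2\sum_tG_{t-1}+\avg_j\sum_t\Big[\psi(-y_{jt0})+G_{t-1}\big(B\varphi(y_{jt0}/B)-\varphi(y_{jt0})\big)\Big].
\end{equation}
The components are the $C^2$ functions
\begin{equation}\label{eq:inst}
f_i(x)=\Phi_i(y)+\avg_j\sqrt{R^2+N\|x_j\|^2}+\frac{\sigma C_0}{2B}\big(N\|x_i\|^2-\|x\|^2\big),
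\end{equation}
where $C_0$ is fixed in the next proof. The last term averages to zero, so $f=\Phi+\avg_j\sqrt{R^2+N\|x_j\|^2}$. Since $f(0)=R-2$ and $f\ge R-4T$,
\begin{equation}\label{eq:gap}
f(0)-\inf f\le4T .
\end{equation}

Informally, the gate $G_{t-1}$ pushes every coordinate $y_{it0}$ upward, and the links in $E_i$ pass the push on to $y_{it\ell}$. The next gate opens once a fixed fraction of the blocks has moved. Only $f_i$ reveals the directions in block $i$.

\begin{lemma}[Curvature]\label{lem:curv}
Let $R$ be large enough in terms of $N,T,\ell,B$. If $\sigma=1$, each $f_i$ has curvature in $[-C_1B,\ C_1(N/B+N\ell^2)]$. If $\sigma=-1$ and $\ell=0$, each $f_i$ has curvature in $[-C_1N/B,\ C_1B]$.
\end{lemma}

\begin{proof}
First differentiate along a line in $y$-space with direction $v$. Put $|v_j|^2=\sum_{t,k}\omega_kv_{jtk}^2$. Let $d_t^2=\avg_jv_{jt\ell}^2$ and $d_0=0$. Then $|G_t'|\le Cd_t$, $|G_t''|\le Cd_t^2$ and $\sum_td_t^2\le\avg_j|v_j|^2$. For $\beta\in\{1,B\}$,
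\[
\big|\big(G_{t-1}\,\beta\varphi(y_{jt0}/\beta)\big)''\big|
\le C\Big(\beta d_{t-1}^2+d_{t-1}|v_{jt0}|+\frac{v_{jt0}^2}\beta\Big)
\le2C\Big(\beta d_{t-1}^2+\frac{v_{jt0}^2}\beta\Big).
\]
Summing the terms of \eqref{eq:Phi}, and using $B\ge1$, we get
\[
|(\Phi_i-E_i)''|\le C\big(B\avg_j|v_j|^2+|v_i|^2/B\big).
\]
The links are convex, and
\[
0\le E_i''\le C\ell\sum_{t}\sum_{k\ge1}(v_{i,t,k-1}-v_{itk})^2\le4C\ell^2|v_i|^2 .
\]

Now move $x$ along a unit vector $\xi$. Bessel's inequality gives $|y_j'|^2\le N\|\xi_j\|^2$ and $|y_j''|\le6N/R$. In particular, $\avg_j|y_j'|^2\le1$. The gradient of $\Phi_i$ in $y$ is bounded in terms of $N,T,\ell,B$ alone, so the chain-rule term containing $y''$ has size at most $1$ for large $R$. The square-root term in \eqref{eq:inst} has second derivative in $[0,1/R]$.

Consequently there is a constant $C_0$ such that the first two terms of \eqref{eq:inst} together have second derivative in
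\[
\Big[-C_0\Big(B+\frac{N\|\xi_i\|^2}B\Big),\ \ C_0\Big(B+\frac{N\|\xi_i\|^2}B+N\ell^2\Big)\Big].
\]
The third term adds $\sigma C_0(N\|\xi_i\|^2-1)/B$. This cancels the $\|\xi_i\|^2$ term at the left endpoint if $\sigma=1$, and at the right endpoint if $\sigma=-1$. Since $1/B\le B\le N/B$, the claim holds with $C_1=3C_0$.
\end{proof}

\begin{lemma}[Large Gradient]\label{lem:grad}
Let $R$ be large enough in terms of $T$. If $\mu_T<1/4$ at $x$, then $\|\nabla f(x)\|^2\ge1/250$.
\end{lemma}

\begin{proof}
Let $t$ be the first index with $\mu_t<1/4$. Then $G_{t-1}=1$. If a fraction $\beta$ of the blocks has $y_{it\ell}>1/2$, then $\beta/2-2(1-\beta)<1/4$, so $\beta<9/10$. Fix one of the at least $N/10$ blocks $i$ with $y_{it\ell}\le1/2$, and let $p=N\nabla_{y_i}\Phi$.

We claim that $S_k:=\sum_{m=k}^\ell p_{tm}\le-1$ for some $k$. The derivative of $G_t$ contributes a nonpositive amount to every $S_k$, because $2+\varphi\ge0$. There are two cases.
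\begin{itemize}
\item Suppose $y_{it0}\le1$. The link terms cancel in $S_0$, so $S_0\le-\varphi'(y_{it0})-\Gamma(-y_{it0})\le-1$.
\item Suppose $y_{it0}>1$. Then $\ell\ge1$, and some $k\ge1$ has $y_{i,t,k-1}-y_{itk}\ge1/(2\ell)$. Only link $k$ contributes to $S_k$, so $S_k\le-\Gamma(\ell(y_{i,t,k-1}-y_{itk}))=-1$.
\end{itemize}
Put $a=\sum_{s,k}\omega_k^{-1/2}p_{sk}u_{isk}$. Since $\sum_k\omega_k\le3$, the Cauchy--Schwarz inequality gives $\|a\|\ge1/\sqrt3$.

Let $w=\sqrt Nx_i$ and $\rho=\rho(w)$. Then $a^T\rho=p^Ty_i\ge-CT$. Indeed, the terms containing $\psi$ contribute nonnegative amounts because $s\psi'(s)\ge0$, and each of the other $O(T)$ terms is bounded because $s\varphi'(s)$ is bounded.

Write $c=(1+\|w\|^2/R^2)^{-1/2}$. Then $\|\rho\|^2/R^2=1-c^2$ and $D\rho=c(I-\rho\rho^T/R^2)$. Hence $D\rho\succeq c^3I$ and $(D\rho)\rho=c^3\rho$. The vector $z=\sqrt N\nabla_{x_i}f$ equals $(D\rho)a+\rho/R$. If $c^2\ge1/2$, then
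\[
\|z\|\ge\frac{z^Ta}{\|a\|}\ge c^3\|a\|-\frac{CT}{R\|a\|}\ge\frac1{\sqrt{24}}-\frac{\sqrt3\,CT}R .
\]
If $c^2<1/2$, then
\[
\|z\|\ge\frac{z^T\rho}R=\frac{c^3a^T\rho}R+1-c^2\ge\frac12-\frac{CT}R .
\]
For large $R$, both bounds are at least $1/5$. Summing $\|z\|^2/N$ over the selected blocks gives the result.
\end{proof}

\subsection{Lower Bound Properties}

\begin{lemma}[Slow Progress]\label{lem:slow}
Let $M=\lceil N(\ell+1)/32\rceil$. Draw the orthonormal families of the $N$ blocks independently and uniformly. If $n$ is large enough in terms of $N,T,\ell,R$, then for every algorithm, with probability at least $3/4$, each of its first $MT$ query points has $\mu_T<1/4$.
\end{lemma}

\begin{proof}
Split the queries into $T$ phases of length $M$. We define a simulated run in which vectors are gradually \emph{revealed}. When $(i,x)$ is queried in phase $t$, reveal the first unrevealed vector among $u_{it0},\dots,u_{it\ell}$, if there is one. Then answer using \eqref{eq:inst}, with all vectors that are still unrevealed replaced by zero. At the end of phase $t$, reveal all remaining vectors $u_{jtk}$.

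In this run, each query is a function of the seed and the vectors already revealed. Within each block, vectors are revealed in a fixed order. Given the past, each unrevealed vector is therefore uniform on the unit sphere of a subspace of dimension at least $n-T(\ell+1)$. Its true coordinate at the next query point satisfies
\[
\E y_{jsk}^2\le\frac{(\ell+1)R^2}{n-T(\ell+1)} .
\]
Let $\mathcal A$ be the event that, at each of the first $MT$ simulated queries, every vector unrevealed \emph{before} that query has $|y_{jsk}|<1/(16(\ell+1))$. By Markov's inequality and a union bound, $\Pr(\mathcal A)\ge3/4$ for large $n$.

Assume $\mathcal A$, and consider a query $(i,x)$ in phase $t$. At most $M-1$ queries precede it in this phase, so fewer than $N/32$ of the vectors $u_{jt\ell}$ were revealed before it. Hence $\mu_s<\frac2{32}+\frac1{16}=\frac18$ for all $s\ge t$. The following statements then hold near $x$, both for the true function and for the function used in the simulation.
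\begin{itemize}
\item The gates $G_s$ with $s\ge t$ vanish, and the other gates involve only revealed vectors.
\item The square bracket in \eqref{eq:Phi} vanishes whenever $u_{js0}$ was unrevealed, since then $|y_{js0}|<1/4$.
\item The surviving gated terms of $h_i$ involve only $u_{is0}$ with $s\le t$, and these are now revealed.
\item A link of $E_i$ vanishes if both of its vectors were unrevealed before the query, since the argument of $\psi$ is below $1/8$. For every other link of $E_i$, both vectors are now revealed.
\end{itemize}
By \eqref{eq:Phi}, the two functions agree near $x$, so they give the same answer. By induction, the true and simulated runs coincide on $\mathcal A$, and $\mu_T<1/8$ at each of these query points.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is a universal $c>0$ such that, for all $N\ge1$, $L_+,L_->0$ and $\eps^2\le c\min\{L_+,L_-\}\delta_f$,
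\[
Q(\eps)\ge c\big(N+\mathcal R\,\delta_f/\eps^2\big).
\]
\end{theorem}

\begin{proof}
We begin with the term $N$. On $\R^N$, take $f_i(x)=\frac12L_+\|x\|^2-2\eps\sqrt Ns_ix_i$ with independent uniform signs $s_i$. The initial gap is $2\eps^2/L_+\le\delta_f$. Given the transcript, the signs of the unqueried components are still uniform. Each of them contributes at least $4\eps^2/N$ to $\E\|\nabla f(\hat x)\|^2$. Hence $Q(\eps)\ge3N/4$.

For the other term, choose the parameters and a scale $\lambda$ as follows.
\begin{itemize}
\item If $\kappa<1/N$, take $\sigma=-1$, $\ell=0$, $B=1$ and $\lambda=L_+/C_1$.
\item If $1/N\le\kappa\le N$, take $\ell=0$, $B=\sqrt{N\min\{\kappa,1/\kappa\}}$ and $\lambda=\sqrt{L_+L_-/N}/C_1$. Take $\sigma=1$ if $\kappa\ge1$, and $\sigma=-1$ otherwise.
\item If $\kappa>N$, take $\sigma=1$, $\ell+1=\lfloor\sqrt{\kappa/N}\rfloor$, $B=1$ and $\lambda=L_-/C_1$.
\end{itemize}
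In each case, $\lambda$ times the interval of Lemma~\ref{lem:curv} lies in $[-L_-,L_+]$, and
\begin{equation}\label{eq:R}
N(\ell+1)\lambda\ge\mathcal R/(2C_1).
\end{equation}
Put $r=23\eps/\lambda$ and $T=\lfloor\lambda\delta_f/(2116\eps^2)\rfloor$. For small $c$, we have $T\ge1$ in the third case. If $T=0$ in one of the other cases, then \eqref{eq:R} gives $\mathcal R\delta_f/\eps^2=O(N)$, and the first paragraph suffices.

Let $T\ge1$, and use the components $\lambda r^2f_i(x/r)$. They satisfy Assumption~\ref{as:f}. By \eqref{eq:gap}, their initial gap is at most $4T\lambda r^2\le\delta_f$. Suppose an algorithm makes at most $MT/4$ queries in expectation on every such instance. With probability at least $3/4$, it makes fewer than $MT$. Treat its output as one more query. By Lemmas~\ref{lem:grad} and \ref{lem:slow}, with probability at least $1/2$ the squared gradient norm at the output is at least $(\lambda r)^2/250$. Its expectation is thus at least $529\eps^2/500>\eps^2$, so the algorithm fails on some fixed instance. Therefore
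\[
Q(\eps)\ge\frac{MT}4\ge\frac{N(\ell+1)T}{128}=\Omega\big(\mathcal R\delta_f/\eps^2\big),
\]
where the last step uses \eqref{eq:R}.
\end{proof}

\subsection{Matching Upper Bounds}

Corollary~\ref{cor} already matches Theorem~\ref{thm:lower} in the ranges stated in the Introduction. Two further bounds cover the remaining ranges.

The first removes the logarithm from the $\eps^{-2}$ term by using plain gradient steps. Its telescoping argument comes from the convex analysis of SARAH \cite{sarah}, and its random epoch length from \cite{scsg,page}. For $L_-\le L_+$ it is a variant of the result of \cite{condat}. We need it for both signs of $L_+-L_-$.

\begin{lemma}[Gradient Steps]\label{lem:sarah}
We have $Q(\eps)=O\big(N\log(2+\kappa)+(L+\sqrt{NL_+L_-})\,\delta_f/\eps^2\big)$.
\end{lemma}

\begin{proof}
Let $\bar\eta=1/(4L+4\sqrt{NL_+L_-})$ and $\gamma=N/(N+1)$. An epoch with step size $\eta\le\bar\eta$ starts from $z_0$ and $v_0=\nabla f(z_0)$, and iterates
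\[
z_{t+1}=z_t-\eta v_t,\qquad v_{t+1}=v_t+w_t,\qquad w_t=\nabla f_{i_t}(z_{t+1})-\nabla f_{i_t}(z_t),
\]
with independent uniform indices $i_t$. It returns $z_\tau$, where $\tau$ is independent of the indices and $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. Its expected cost is at most $3N$.

Apply \eqref{eq:coco} to $f_{i_t}+\frac12L_-\|\cdot\|^2$ with the two points in both orders, and add. This gives
\[
\|w_t\|^2\le-\eta(L_+-L_-)w_t^Tv_t+\eta^2L_+L_-\|v_t\|^2 .
\]
Substitute $-2w_t^Tv_t=\|v_t\|^2-\|v_{t+1}\|^2+\|w_t\|^2$, use $\eta L\le1$, and sum:
\[
\sum_{u<t}\|w_u\|^2\le\eta L_+\|v_0\|^2+\eta L_-\|v_t\|^2+2\eta^2L_+L_-\sum_{u<t}\|v_u\|^2 .
\]
The error $\tilde e_t=v_t-\nabla f(z_t)$ is a martingale whose increments are the centered $w_u$. So $\E\|\tilde e_t\|^2$ is at most the expectation of the left side. Since $\sum_{t>u}\gamma^t=N\gamma^u$ and $\eta L_-+2N\eta^2L_+L_-\le\frac12$, we have for every $m$
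\[
\sum_{t<m}\gamma^t\,\E\big[\|\tilde e_t\|^2-\tfrac12\|v_t\|^2\big]\le(N+1)\eta L_+\|v_0\|^2 .
\]
The upper curvature bound and $\eta L_+\le\frac12$ give
\[
f(z_{t+1})-f(z_t)\le\frac\eta2\big(-\|\nabla f(z_t)\|^2+\|\tilde e_t\|^2-\tfrac12\|v_t\|^2\big).
\]
Multiply by $\Pr(\tau>t)=\gamma^{t+1}$, take expectations and sum over $t<m$. The left side becomes $\E f(z_{\min\{\tau,m\}})-f(z_0)$. As $m\to\infty$, Fatou's lemma and monotone convergence yield
\begin{equation}\label{eq:epoch}
\E f(z_\tau)-f(z_0)\le-\frac{N\eta}2\Big(\E\|\nabla f(z_\tau)\|^2-\eta L_+\|\nabla f(z_0)\|^2\Big).
\end{equation}

Run consecutive epochs $j=0,1,\dots$ with $\eta_j=\min\{\bar\eta,\ 2^j/(\sqrt NL_+)\}$. Let $A_j$ be the expected squared gradient norm at the start of epoch $j$, which is finite by induction from \eqref{eq:epoch}. Since $A_0\le2L_+\delta_f$, we have $\eta_0^2L_+A_0\le2\delta_f/N$. For $j\ge1$, we have $\eta_j^2L_+\le\eta_j/4\le\eta_{j-1}/2$. Summing \eqref{eq:epoch} therefore gives
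\[
\sum_j\eta_jA_{j+1}\le8\delta_f/N .
\]
The step size equals $\bar\eta$ once $2^j\ge\sqrt\kappa$. Run $\lceil8\delta_f/(N\bar\eta\eps^2)\rceil$ epochs from then on, and return the endpoint of a uniformly chosen one.
\end{proof}

The second bound is the known accelerated proximal point rate; compare \cite{lanyang}. We include the short argument to show that its logarithm is only additive.

\begin{lemma}[Nearly Convex Components]\label{lem:prox}
If $\kappa\ge N$, then $Q(\eps)=O\big(\sqrt{N\kappa}\log(2+\kappa)+\sqrt{NL_+L_-}\,\delta_f/\eps^2\big)$.
\end{lemma}

\begin{proof}
The function $F_z=f+L_-\|\cdot-z\|^2$ is an average of $N$ convex $L$-smooth functions plus the $L_-$-strongly convex term $\frac12L_-\|\cdot-z\|^2$. For such a function and any $\beta\le1/2$, Katyusha \cite[Theorem 2.1]{katyusha} reduces the expected optimality gap by the factor $\beta$ using $O((N+\sqrt{NL/L_-})\log(1/\beta))$ gradients. Here that cost is $O(\sqrt{N\kappa}\log(1/\beta))$.

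Let $\chi(z)=f(z)-\min F_z$. A run from $z$ with $\beta=1/2$ returns $z'$ with $\E f(z')\le\E F_z(z')\le f(z)-\chi(z)/2$. After $P$ consecutive runs, a uniformly chosen center $z$ therefore satisfies $\E\chi(z)\le2\delta_f/P$.

From this $z$, run once more with $\beta=L_-/(2L)$ to obtain $\hat x$. The function $F_z$ is $2L$-smooth and $L_-$-strongly convex. Conditionally on $z$, this gives
\[
\E\|\nabla F_z(\hat x)\|^2\le2L_-\chi(z),\qquad \E\|\hat x-z\|^2\le8\chi(z)/L_- .
\]
Since $\nabla f(\hat x)=\nabla F_z(\hat x)-2L_-(\hat x-z)$, we get $\E\|\nabla f(\hat x)\|^2\le68L_-\E\chi(z)$. Take $P=\lceil136L_-\delta_f/\eps^2\rceil$.
\end{proof}

\begin{theorem}[Optimal Complexity]
There are universal constants $c,C>0$ such that, for all $N\ge1$, $L_+,L_->0$ and $\eps^2\le c\min\{L_+,L_-\}\delta_f$,
\[
c\Big(N+\mathcal R\frac{\delta_f}{\eps^2}\Big)\le Q(\eps)\le C\Big(\big(N+\sqrt{N\kappa}\big)\log(2+\kappa)+\mathcal R\frac{\delta_f}{\eps^2}\Big),
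\]
where $\mathcal R=\min\{NL_+,\sqrt{NL_+L_-}\}$. If $\kappa\le\max\{1,\ N/\log^4(2N)\}$, then $Q(\eps)=\Theta(N+\mathcal R\delta_f/\eps^2)$ throughout this range of $\eps$. For every other $\kappa$, the same holds for all sufficiently small $\eps$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, use Corollary~\ref{cor}(b) if $\kappa<1/N$ and Lemma~\ref{lem:prox} if $\kappa>N$. If $1/N\le\kappa\le N$, use Lemma~\ref{lem:sarah} together with $L\le2\sqrt{NL_+L_-}$.

For $\kappa\le1$, the additive term is $O(N)$. For $1<\kappa\le N/\log^4(2N)$, we have $L\log^2(2N)\le2\sqrt{NL_+L_-}$, so Corollary~\ref{cor}(a) gives $O(N+\mathcal R\delta_f/\eps^2)$. In all other cases the additive term does not depend on $\eps$, so it is dominated once $\eps$ is small.
\end{proof}

\end{document}
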